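# Almost Sure Forecasting and Control in Every Finite POMDP

Claude

*Autonomous unpublished manuscript*

**Abstract.** The task is to forecast an unknown system with finitely many hidden states from one infinite run, in which an unknown policy chooses the actions. The error must tend to zero almost surely, and not merely on average. Suppose that at time $n$ the policy starts each fixed finite experiment with probability at least of order $n^{-\beta}$. If $\beta<1/2$, then a single algorithm succeeds on every finite partially observable Markov decision process (POMDP). It needs no bound on the number of states, no resets, and no mixing or observability condition. Given $\beta$, it attains error $n^{\beta-1/2}$ up to logarithmic factors, and this exponent is optimal. If $\beta>1/2$, then no forecaster succeeds, even with four hidden states. As a consequence of the positive result, one agent is strongly asymptotically optimal in every finite POMDP. Its loss can vanish at any prescribed subpolynomial rate, but at no fixed polynomial rate. The upper bounds rest on identification in the limit and on a contraction inequality that holds under control. The lower bound for forecasting rests on Baire category.

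## I. Introduction

A learner acts on a system whose state it cannot see. It has one run, without restarts, and at each moment it wants to know what its possible actions would lead to. An observer who knew the system would compute this by Bayes' rule. We ask whether the learner can do as well in the limit, so that only finitely many of its forecasts are wrong by more than any given amount.

If the state is visible, counting transitions suffices to forecast the effect of the actions actually taken, under any policy. With hidden states, even a consistent estimate of the parameters may not suffice. The correct forecast depends on the entire past, and a long sequence of actions can turn a small parameter error into a large error about the present state.

Random exploration helps in two ways: it supplies data about the parameters, and it makes the distant past irrelevant. But a learner that wants to act optimally must explore less and less. We determine the polynomial rate of decay that forecasting can tolerate. We then use the answer to settle whether one agent can become optimal, almost surely and at all late times, in every finite POMDP.

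### A. Preliminaries

Fix finite sets $U$ of actions and $A$ of outputs, and let $Z=U\times A$. An *environment* $\theta=(\mu,M)$ with $k$ states consists of a distribution $\mu$ on $\{1,\dots,k\}$ and nonnegative $k\times k$ matrices $M_z$, $z\in Z$, such that $\sum_aM_{(u,a)}$ is stochastic for each $u$. The entry $M_{(u,a)}(s,s')$ is the probability that action $u$ in state $s$ gives output $a$ and new state $s'$. Every finite POMDP has this form.

For a word $w=z_1\cdots z_m$ and a row vector $\nu$, put
$$M_w=M_{z_1}\cdots M_{z_m},\qquad P_\nu(w)=\nu M_w\mathbf 1 .$$
We write $P_s$ when $\nu$ is concentrated on $s$. The *law* of the environment is $P=P_\mu$, written $P^\theta$ when several environments are in play. If $P(h)>0$, then
$$P(w\mid h)=P(hw)/P(h)=P_{b(h)}(w),$$
where $b(h)=\mu M_h/P(h)$ is the *belief* after $h$.

A *policy* $\pi$ assigns a distribution $\pi(\cdot\mid h)$ on $U$ to each $h\in Z^*$. For $z_i=(u_i,a_i)$ put $\pi(w\mid h)=\prod_i\pi(u_i\mid hz_1\cdots z_{i-1})$, omitting $h$ when it is empty. A policy and an environment generate hidden states $S_0,S_1,\dots$ and histories $H_n\in Z^n$, with $\Pr(H_n=h)=\pi(h)P(h)$. Under every policy, $b(H_n)$ is the conditional distribution of $S_n$ given $H_n$.

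**Definition 1.** A policy is *$\beta$-exploring* if for every $L$ there is $c_L>0$ such that
$$\pi(w\mid h)\ge c_L(|h|+1)^{-\beta}\qquad\text{for all }h\in Z^*,\ w\in Z^L .$$

A policy whose action probabilities are bounded below is $0$-exploring. A lower bound $n^{-o(1)}$ at time $n$ makes it $\beta$-exploring for every $\beta>0$.

For a function $y$ on words define
$$\|y\|_m=\sup_\sigma\sum_{|w|=m}\sigma(w)|y(w)|,\qquad \|y\|=\sup_m\|y\|_m ,$$
where $\sigma$ ranges over policies. For a difference of two laws, $\|y\|_m$ is twice the largest total variation distance that an adaptive experiment of $m$ steps can produce. We write $|\cdot|_\infty$ for the supremum norm. Constants in $O(\cdot)$ may depend on the environment and the policy.

### B. Related work

Cover [7] asked whether the next-symbol probabilities of every stationary ergodic binary process can be estimated with error tending to zero almost surely. Bailey [2] and Ryabko [20] showed that they cannot. Morvai and Weiss [17] gave a positive answer when the conditional probabilities are continuous in the past. For stationary hidden Markov models of bounded size, Han, Jiang and Wu [12] showed that the minimax expected Kullback–Leibler error is of order $(\log n)/n$. These results involve no actions and assume stationarity, which a general policy destroys.

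With actions, the general almost sure guarantees concern countable classes of environments, where Bayesian forecasts merge with the truth [5]. The passage to continuously parametrized classes is already raised by Hutter [13]. Lattimore and Hutter [14] defined strong asymptotic optimality and showed that deterministic agents cannot achieve it in all computable environments. For countable classes, Thompson sampling is asymptotically optimal in mean [15], and the agent of Cohen, Catt and Hutter [6] is strongly asymptotically optimal. These arguments need positive prior weight on the true environment, which cannot be arranged for all finite POMDPs.

Even-Dar, Kakade and Mansour [10] obtain optimal long-run average reward in connected POMDPs without resets. That criterion permits infinitely many bad decisions. Quantitative guarantees typically use rank and ergodicity conditions [1], or episodes and revealing observations [16]. Exponential forgetting of the past is known under observability [11] and, without actions, under path-mergeability [21]. To our knowledge, neither almost sure forecasting under control nor strong asymptotic optimality has been established for all finite POMDPs.

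Several tools in our proofs are borrowed. Choosing the least index that bounds a randomness deficiency is the rule of Vitányi and Chater [22], applied here to classes of environments. Choosing the first closed set within a shrinking distance of an estimate follows Dembo and Peres [8]. The Hellinger estimate is of the kind used by Barron and Cover [3]. Combining exterior squares with martingale convergence is a technique of Benoist, Fraas, Pautrat and Pellegrini [4]. Our counterexamples use Rabin's automaton for binary fractions [19] and a lock in the style of [14].

### C. Results

Section II gives a forecaster for all environments and all $\beta$-exploring policies with $\beta<1/2$ (Theorem 1). Section III shows that its exponent is optimal and that forecasting is impossible for $\beta>1/2$ (Theorem 2). Section IV gives an agent that is strongly asymptotically optimal in all environments, together with a limit on its rate (Theorem 3). Section V concludes. Appendices A and B contain the algebraic background, and Appendix C contains the proofs of the theorems.

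## II. Forecasting with Enough Exploration

A *forecaster* maps $H_n$ to a law $\hat P_n$, intended to approximate $P(\cdot\mid H_n)$. It is not told the environment, the number of states or the policy. Ours has one parameter, a window length $\ell_n$.

**Theorem 1 (Forecasting under control).** *There is an algorithm that computes a law $\hat P_n$ from $H_n$ and an integer $\ell_n$, with the following property. Let $0\le\beta<1/2$, and let $n^\beta\ln^2n\le\ell_n\le\lceil\sqrt n\rceil$ for all large $n$. For every environment and every $\beta$-exploring policy, with probability $1-O(n^{-3})$,*
$$\|\hat P_n-P(\cdot\mid H_n)\|_{\ell_n}=O\!\left(\sqrt{\ell_n\,n^{\beta-1}}\;\ln^{3/2}n\right).$$
*In particular, almost surely this bound holds for all large $n$.*

With $\ell_n=\lceil\sqrt n\rceil$, a single forecaster is consistent for all $\beta<1/2$. With $\ell_n=\lceil n^\beta\ln^2n\rceil$, the error is $O(n^{\beta-1/2}\ln^{5/2}n)$. The guarantee covers every experiment of $\ell_n$ steps, including those the policy does not go on to perform.

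The proof, given in Appendix C, has four parts.

First, exploration makes the last $\ell_n$ symbols sufficient for forecasting. The belief need not forget its initial value, but its effect on future outputs fades. We construct a potential that no policy increases and that uniformly random actions decrease.

Second, we select the first class of environments that explains the data up to a small deficiency. From the fitted environment we estimate the stationary behavior of the system under uniform actions. The accuracy is about $\delta=n^{(\beta-1)/2}$, although the policy may never explore long enough to approach stationarity.

Third, we identify in the limit a compact set of parameters that contains an exact representation of this stationary behavior. On this set the zero entries are fixed, and the other entries are Lipschitz functions of finitely many word probabilities. Every parameter is then known to relative accuracy $O(\delta)$.

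Fourth, filtering through $\ell$ symbols amplifies a relative error $\delta$ to about $\delta\sqrt\ell$. With $\ell\approx n^\beta$ this is $n^{\beta-1/2}$.

**Remark 1.** The representation that is identified need not be the one generating the data. The true parameters may be unidentifiable, and the hidden chain may be periodic or reducible.

## III. The Limit on Forecasting

One might expect that an error of about $n^{(\beta-1)/2}$ is attainable, since there are about $n^{1-\beta}$ experiments by time $n$. The additional factor $n^{\beta/2}$ is in fact necessary, even for the next output under the action actually taken.

Let $A=\{-1,1\}$, and let $u_{n+1}$ be the action that follows $H_n$. For an arbitrary function $f:Z^*\times U\to[0,1]$, put
$$e_n=\bigl|f(H_n,u_{n+1})-P\bigl((u_{n+1},1)\mid H_n\bigr)\bigr| .$$

**Theorem 2 (Exploration threshold).** *There is a family of environments $E_\alpha$, $\alpha\in[-1,1]$, with four states, four actions and two outputs, with the following property. For each $0<\beta<1$ there is a $\beta$-exploring policy such that, for every $f$ and all $\alpha$ outside a meager set, almost surely in $E_\alpha$*
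$$e_n>\frac1{20}\min\left\{1,\frac{n^{\beta-1/2}}{\ln^2n}\right\}\qquad\text{for infinitely many }n .$$

The policy depends on neither $f$ nor $\alpha$, and $f$ need not be computable. For $0<\beta<1/2$ the bound matches Theorem 1 up to logarithmic factors. For $\beta>1/2$ every forecaster makes infinitely many errors larger than $1/20$.

The environment holds a hidden sign $X$. By its actions the policy encodes a number $x$ and obtains a noisy signal with mean proportional to $X(\alpha-x)$. It can repeat this nearly $n^\beta$ times before exploration interrupts it. The parameters $x+\delta$ and $x-\delta$ give these signals the same distribution, but lead to opposite conclusions about $X$. Earlier exploration cannot separate them if $\delta\ll n^{(\beta-1)/2}$. A category argument produces parameters at which this situation recurs forever.

**Remark 2.** In this example $\alpha$ can be estimated consistently for every $\beta<1$. So for $1/2<\beta<1$ one can learn the system and still be unable to forecast it.

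## IV. Control

Fix a known reward function $r:Z\to[0,1]$ and a discount $0<\gamma<1$. Random rewards with finitely many values are covered by making them part of the output. Let $V^\pi(h)$ be the expectation of $\sum_{i\ge1}\gamma^{i-1}r(z_{|h|+i})$ when $\pi$ continues from $h$, and let $V^*(h)=\sup_\pi V^\pi(h)$. The *loss* of $\pi$ at time $n$ is
$$g_n=V^*(H_n)-V^\pi(H_n).$$
Following [14], $\pi$ is *strongly asymptotically optimal* in an environment if $g_n\to0$ almost surely. The comparison is with an agent that knows the environment and takes over from the actual history.

**Theorem 3 (Strong asymptotic optimality).**

*(i) Let $\varepsilon_n\in(0,1]$ decrease to zero with $\ln(1/\varepsilon_n)=o(\ln n)$. There is a policy such that, in every environment, almost surely $g_n=O(\varepsilon_n)$.*

*(ii) Let $U=A=\{0,1\}$ and $r(u,a)=a$. If a policy is strongly asymptotically optimal in every environment, then for each $c>0$ there is an environment in which almost surely $\limsup_n n^cg_n=\infty$.*

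The policy in (i) takes a uniform action with probability $\varepsilon_n$, and otherwise acts greedily for the forecast of Theorem 1. That theorem allows arbitrary dependence of the actions on the history, so it applies although the forecasts now influence the data. For (ii), a policy with polynomially small loss eventually stops trying a certain sequence of slightly inferior actions, and that sequence may open a lock.

## V. Conclusion

Almost sure forecasting of all finite POMDPs is possible when exploration decays as $n^{-\beta}$ with $\beta<1/2$, and impossible when $\beta>1/2$. For $0<\beta<1/2$ the optimal error is $n^{\beta-1/2}$ up to logarithmic factors. Slowly vanishing exploration is enough for a single agent to become optimal in every finite POMDP.

We have not decided the boundary case $\beta=1/2$ or the exact powers of the logarithm. The constants depend on the environment, and we make no claim of computational efficiency.

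## Appendix

### A. Policies and stochastic matrices

We use a standard fact about weighted automata [18].

**Fact 1.** If two environments have at most $j$ states each and their laws agree on all words of length at most $2j$, then their laws are equal.

Let $\lambda(w)=|U|^{-|w|}$ denote the uniform policy. A nonnegative function $\sigma$ on words of length at most $L$ comes from a policy exactly when it equals $1$ at the empty word, $\sigma(w(u,a))$ does not depend on $a$, and $\sum_u\sigma(w(u,a))=\sigma(w)$. These conditions are affine, and under them nonnegativity at length $L$ implies nonnegativity at smaller lengths. Hence, if $0<p<1$ and $\pi(w\mid h)\ge p$ for all $w\in Z^L$, there is a policy $\sigma$ with
$$\pi(w\mid h)=p\lambda(w)+(1-p)\sigma(w)\qquad(w\in Z^L).\tag{1}$$

The *mean matrix* of an environment is the stochastic matrix $Q=|U|^{-1}\sum_zM_z$. No action can leave a closed communicating class $\Gamma$ of $Q$. Let $\rho_\Gamma$ be the stationary distribution of such a class, and put $P_\Gamma=P_{\rho_\Gamma}$. Let $\Pi$ be the Cesàro limit of the powers of $Q$. Then $\Pi Q=\Pi$, and $\nu\Pi=\rho_\Gamma$ for each distribution $\nu$ on $\Gamma$.

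For a function $y$ on words put
$$(Ty)(w)=|U|^{-1}\sum_{z\in Z}y(zw).$$
The operator $T$ does not depend on the environment, and in every environment $TP_\nu=P_{\nu Q}$.

**Lemma 1.** *Let $Q$ be a stochastic matrix of size at most $J$ whose nonzero entries are at least $a>0$. There is a polynomial $q$ of degree at most $J$ with $q(1)=1$ and $q(Q)=\Pi$, whose coefficients are bounded in terms of $J$ and $a$.*

*Proof.* The eigenvalue $1$ is semisimple, and its multiplicity $m$ is the number of closed classes. Write the characteristic polynomial as $(x-1)^mf(x)$ and put $q=f/f(1)$. Then $q(Q)$ is the identity on the eigenspace of $1$ and zero on the other generalized eigenspaces, so it equals $\Pi$. For a fixed zero pattern, $m$ is constant, the admissible matrices form a compact set, and $f$ varies continuously with $f(1)\ne0$. There are finitely many patterns. ∎

### B. Semialgebraic charts

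Let $\Theta_j$ be the compact set of environments with $j$ states. Smaller environments are included by adding unreachable states. The coordinates $\theta_e$ of $\theta$ are the entries of $\mu$ and $M$. Call $\theta$ and $\theta'$ *$\delta$-close* if $\theta_e\le(1+\delta)\theta'_e$ and $\theta'_e\le(1+\delta)\theta_e$ for all $e$. Close environments have the same zero coordinates. Put $F_j(y)=(y(w))_{|w|\le2j}$ and $F_j(\theta)=F_j(P^\theta)$.

A *chart* is a nonempty compact set $K\subseteq\Theta_j$, semialgebraic over $\mathbb Q$, for which there is an integer $C$ such that all $\theta,\theta'\in K$ are $C|F_j(\theta)-F_j(\theta')|_\infty$-close. Given a formula for $K$ and the integer $C$, this property is decidable by Tarski's theorem. So the charts can be computably listed as $K_{j,1},K_{j,2},\dots$.

We need two results, definable choice and $C^1$ cell decomposition [9, Chapters 6 and 7].

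- A semialgebraic map has a semialgebraic right inverse on its image.
- The domain of a semialgebraic map can be partitioned into finitely many cells, on each of which every coordinate of the map is $C^1$ and has constant sign. Each cell is a point, or is mapped bijectively onto an open subset of some $\mathbb R^d$ by a coordinate projection with $C^1$ inverse.

If the data are defined over $\mathbb Q$, the resulting objects can be taken to be so too. To see this, apply the results over the real algebraic numbers and transfer them to $\mathbb R$.

**Lemma 2.** *For every $\theta\in\Theta_j$, some chart in $\Theta_j$ contains an environment with law $P^\theta$.*

*Proof.* Let $\psi$ be a semialgebraic right inverse of the polynomial map $F_j$ on $\Theta_j$, and decompose its domain as above. Put $y=F_j(\theta)$. By Fact 1, $\psi(y)$ has law $P^\theta$. If the cell of $y$ is a point, take $K=\{\psi(y)\}$.

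Otherwise let $p$ be the projection of that cell. Choose a closed rational box $B$ inside the image of the cell with $p(y)\in B$, and put $K=\psi(p^{-1}(B))$. On $B$ the map $\psi\circ p^{-1}$ is Lipschitz, and each of its coordinates is identically zero or bounded away from zero. Its inverse is $p\circ F_j$, and $p$ does not increase $|\cdot|_\infty$. Hence $K$ is a chart. ∎

### C. Proofs of the Theorems

#### Proof of Theorem 1

Let $\mathcal G_{j,n}$ be the set of environments with at most $j$ states and uniform initial distribution, in which every nonzero entry of $M$ is a multiple of $1/n$ and is at least $1/j$. These sets increase with $j$, and $1\le|\mathcal G_{j,n}|\le j(n+1)^{j^2|Z|}$. Put
$$m_n=\sum_{j=1}^n\frac{2^{-j}}{|\mathcal G_{j,n}|}\sum_{\theta\in\mathcal G_{j,n}}P^\theta .$$
Write $\ell=\ell_n$, and let $W_t$ consist of the last $\ell$ symbols of $H_t$. The algorithm is as follows.

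1. Find the least $\hat\jmath\le n$ for which some $\hat\theta\in\mathcal G_{\hat\jmath,n}$ satisfies $P^{\hat\theta}(H_n)>0$ and
$$\ln\bigl(m_n(H_n)/P^{\hat\theta}(H_n)\bigr)\le\hat\jmath\ln n .$$
Take the first such $\hat\theta$.
2. Let $\hat\nu$ be the average of the beliefs of $\hat\theta$ after $H_t$ over $n/2\le t\le n$. Let $\hat\Pi$ be the Cesàro limit for the mean matrix of $\hat\theta$. Put $\bar y=P^{\hat\theta}_{\hat\nu\hat\Pi}$.
3. Find the least $i\le n$ with
$$\min_{\theta\in K_{\hat\jmath,i}}|F_{\hat\jmath}(\theta)-F_{\hat\jmath}(\bar y)|_\infty\le n^{-1/4}.$$
Let $\tilde\theta$ be the lexicographically first minimizer.
4. Output $\hat P_n=P^{\tilde\theta}(\cdot\mid W_n)$.

If a step is undefined, output a fixed law. Steps 1 and 2 are finite rational computations. Steps 3 and 4 are effective by Tarski's theorem.

Fix the true environment, with $k$ states and law $P$, and a $\beta$-exploring policy $\pi$. We may assume that all $c_L\le1/2$. Throughout, $n$ exceeds a nonrandom threshold. Call an event *likely* if it has probability $1-O(n^{-3})$. Call a quantity *negligible* if it is $O(n^{-a})$ for every $a$. Put $\delta_n=\sqrt{n^{\beta-1}\ln n}$.

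**Claim 1.** *It is likely that there is a closed class $\Gamma$ such that $S_t\in\Gamma$ for all $t\ge n/4$, and*
$$\|P(\cdot\mid H_t)-P_\Gamma(\cdot\mid W_t)\|=O(1/n)\qquad\text{for all }n/2\le t\le n .$$

*Proof.* From each state some path of length $k$ leads into a closed class. So each block of $k$ steps before time $n$ ends in a closed class with conditional probability at least a constant times $n^{-\beta}$. The probability of not having entered one by time $n/4$ is therefore negligible.

*A potential.* For states $s,s'$ define a function of two words by
$$\xi_{ss'}(v,v')=P_s(v)P_{s'}(v')-P_s(v')P_{s'}(v).$$
Let $\mathcal X$ be the span of these functions. It is finite-dimensional, and it is closed under the shifts $\xi^w(v,v')=\xi(wv,wv')$. For $\xi\in\mathcal X$ put
$$\Phi(\xi)=\sup_{\sigma,D}\sum_{w\in D}\sigma(w)\,|\xi^w|_\infty^{1/2},$$
where $\sigma$ is a policy and $D$ is a finite prefix-free set of words.

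We have $|\xi_{ss'}^w|_\infty\le P_s(w)P_{s'}(w)$ and $\sum_{w\in D}\sigma(w)P_s(w)\le1$. By Cauchy–Schwarz, $\Phi(\xi_{ss'})\le1$. Moreover $\Phi$ is subadditive and $\Phi(a\xi)=|a|^{1/2}\Phi(\xi)$. Expanding in a basis chosen among the $\xi_{ss'}$ gives a constant $C$ with
$$|\xi|_\infty^{1/2}\le\Phi(\xi)\le C|\xi|_\infty^{1/2}.\tag{2}$$
Policies and prefix-free sets can be concatenated. Hence for every policy $\sigma$ and every $m$,
$$\sum_{|w|=m}\sigma(w)\Phi(\xi^w)\le\Phi(\xi).\tag{3}$$

*Contraction under uniform actions.* Fix $s,s'$. Put $R=(P_s+P_{s'})/2$ and $X(w)=P_s(w)/(2R(w))$, with $X(w)=0$ if $R(w)=0$. Under the law $R$ and the policy $\lambda$, the values $X_m$ of $X$ along the history form a bounded martingale, which converges in $L^1$. Also
$$\xi_{ss'}(wv,wv')=4R(wv)R(wv')\bigl(X(wv)-X(wv')\bigr).$$
The absolute value of this expression is at most
$$4R(w)\bigl(R(wv)|X(wv)-X(w)|+R(wv')|X(wv')-X(w)|\bigr).$$
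By Cauchy–Schwarz,
$$\sum_{|w|=L}\lambda(w)|\xi_{ss'}^w(v,v')|^{1/2}\le2\Bigl(|U|^{|v|}\,\mathbb E|X_{L+|v|}-X_L|+|U|^{|v'|}\,\mathbb E|X_{L+|v'|}-X_L|\Bigr)^{1/2},$$
which tends to zero as $L\to\infty$.

On the finite-dimensional space $\mathcal X$, the norm $|\cdot|_\infty$ is equivalent to a maximum over finitely many pairs $(v,v')$. Thus $\sum_{|w|=L}\lambda(w)|\xi_{ss'}^w|_\infty^{1/2}\to0$. By (2) and expansion in the basis, we can fix $L$ such that
$$\sum_{|w|=L}\lambda(w)\Phi(\xi^w)\le\tfrac12\Phi(\xi)\qquad\text{for all }\xi\in\mathcal X.\tag{4}$$

Apply (1) with $p=c_Ln^{-\beta}$. By (3) and (4), each block of $L$ steps of $\pi$ before time $n$ multiplies the potential by at most $1-p/2$. Therefore, whenever $|h|+\ell\le n$,
$$\sum_{|w|=\ell}\pi(w\mid h)\,|\xi_{ss'}^w|_\infty^{1/2}\le(1-p/2)^{\lfloor\ell/L\rfloor}.\tag{5}$$
This is negligible, because $\ell\ge n^\beta\ln^2n$.

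*Comparison of forecasts.* Fix $t\in[n/2,n]$, and write $s=S_{t-\ell}$ and $W=W_t$. Put
$$\kappa=\max_{s'}|\xi_{ss'}^W|_\infty\big/P_s(W)^2 .$$
Given $H_{t-\ell}=h$ and $s$, the word $W$ has distribution $\pi(w\mid h)P_s(w)$. By (5), $\mathbb E\kappa^{1/2}$ is negligible. So it is likely that $\kappa\le n^{-5}$ for all these $t$.

Let $\nu$ be a distribution with $\nu(s)>0$. Take $v'$ empty, average $\xi_{ss'}^W(v,v')$ over $s'\sim\nu$, and divide by $P_s(W)P_\nu(W)\ge\nu(s)P_s(W)^2$. This gives
$$|P_s(\cdot\mid W)-P_\nu(\cdot\mid W)|_\infty\le\kappa/\nu(s).\tag{6}$$

Use (6) first with $\nu=b(H_{t-\ell})$, for which $P_\nu(\cdot\mid W)=P(\cdot\mid H_t)$. Here $\Pr(\nu(s)<n^{-4})\le kn^{-4}$, so it is likely that $\nu(s)\ge n^{-4}$ for all these $t$. Use (6) again with $\nu=\rho_\Gamma$, which is bounded below on $\Gamma$. This is allowed because $t-\ell\ge n/4$.

The triangle inequality gives the claimed bound in $|\cdot|_\infty$. On the finite-dimensional span of the $P_s$, that norm is equivalent to $\|\cdot\|$. ∎

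**Claim 2.** *There is $J\ge k$, depending only on the environment, such that it is likely that $\hat\jmath\le J$ and $|F_J(\bar y)-F_J(P_\Gamma)|_\infty=O(\delta_n)$.*

*Proof.* Choose $J\ge\max\{k,4\}$ such that all nonzero entries of $M$ are at least $2/J$. For each state and action, round the probabilities up or down to adjacent multiples of $1/n$, keeping their sum and their zeros. With the uniform initial distribution, this gives $\theta_n\in\mathcal G_{J,n}$. For some constant $c>0$,
$$P^{\theta_n}(h)\ge k^{-1}(1-J/n)^nP(h)\ge cP(h)\qquad(|h|=n).$$

Since $\mathbb E[m_n(H_n)/P(H_n)]\le1$, it is likely that $m_n(H_n)\le n^3P(H_n)$. Then $\theta_n$ passes the test in step 1 at index $J$, so $\hat\jmath\le J$. It follows that
$$P^{\hat\theta}(H_n)\ge n^{-J}m_n(H_n)\ge n^{-J}2^{-J}|\mathcal G_{J,n}|^{-1}cP(H_n)\ge n^{-O(1)}P(H_n).\tag{7}$$

Now let $L=4J$. For $\theta\in\mathcal G_{J,n}$ define
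$$\Delta_t^\theta=\frac12\sum_{|w|=L}\pi(w\mid H_t)\Bigl(\sqrt{P(w\mid H_t)}-\sqrt{P^\theta(w\mid H_t)}\Bigr)^2,$$
with $\Delta_t^\theta=0$ if $P^\theta(H_t)=0$. The process $Y_t=\sqrt{P^\theta(H_t)/P(H_t)}$ is a supermartingale, and $\mathbb E[Y_{t+L}\mid H_t]=(1-\Delta_t^\theta)Y_t$. Hence, for each residue $i$ modulo $L$,
$$\mathbb E\Bigl[Y_n\exp\sum_{t\le n-L,\ t\equiv i}\Delta_t^\theta\Bigr]\le1 .$$

By Markov's inequality, it is likely that the bracketed quantity is at most $L|\mathcal G_{J,n}|n^3$ for all $\theta$ and $i$. Together with (7), this gives
$$\sum_{t\le n-L}\Delta_t^{\hat\theta}=O(\ln n).$$
For each $w\in Z^L$ and $t\le n-L$, exploration gives
$$\Delta_t^{\hat\theta}\ge\tfrac18c_Ln^{-\beta}\bigl(P(w\mid H_t)-P^{\hat\theta}(w\mid H_t)\bigr)^2 .$$

By Cauchy–Schwarz, the average of $|P(w\mid H_t)-P^{\hat\theta}(w\mid H_t)|$ over $n/2\le t\le n$ is $O(\delta_n)$. The last $L$ values of $t$ contribute only $O(1/n)$. Summing over outputs extends the bound to shorter words.

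The average of the $P^{\hat\theta}(\cdot\mid H_t)$ is $y=P^{\hat\theta}_{\hat\nu}$. By Claim 1, the average of the $P(\cdot\mid H_t)$ is within $O(1/n)$ of $P_\nu$ for some distribution $\nu$ on $\Gamma$. Thus
$$|y(w)-P_\nu(w)|=O(\delta_n)\qquad(|w|\le4J).\tag{8}$$

Let $q$ and $\hat q$ be the polynomials of Lemma 1 for the mean matrices of the true environment and of $\hat\theta$. Their coefficients are bounded independently of $n$ and the data. We have $\bar y=\hat q(T)y$ and $T\bar y=\bar y$. Likewise $P_\Gamma=q(T)P_\nu$ and $TP_\Gamma=P_\Gamma$. Since $q(1)=\hat q(1)=1$,
$$\bar y-P_\Gamma=q(T)\hat q(T)(y-P_\nu).$$
The product $q\hat q$ has degree at most $2J$, so (8) proves the claim. ∎

**Claim 3.** *There is a finite set of pairs $(\Gamma,\theta^\circ)$ with $P^{\theta^\circ}=P_\Gamma$, depending only on the environment, with the following property. It is likely that $\tilde\theta$ is $O(\delta_n)$-close to $\theta^\circ$ for a pair whose $\Gamma$ is the class in Claim 1.*

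*Proof.* There are finitely many possible values of $\Gamma$ and of $j=\hat\jmath\le J$. Fix such values, and work on the event of Claim 2.

The vector $F_J(\bar y)$ lies in the compact set $F_J(\Theta_j)$. If $F_J(P_\Gamma)$ is outside this set, it is at positive distance from it, and these values cannot occur for large $n$. Otherwise Fact 1 shows that $P_\Gamma$ is the law of a member of $\Theta_j$.

By Lemma 2 there is then a least $i^*$ with $F_j(P_\Gamma)\in F_j(K_{j,i^*})$. Let $\theta^\circ\in K_{j,i^*}$ be the corresponding point. By Fact 1 its law is $P_\Gamma$.

The finitely many sets $F_j(K_{j,i})$ with $i<i^*$ are at positive distance from $F_j(P_\Gamma)$. Also $\delta_n=o(n^{-1/4})$, because $\beta<1/2$. So step 3 selects $i^*$ for large $n$. Since $\tilde\theta$ is a minimizer, $|F_j(\tilde\theta)-F_j(\theta^\circ)|_\infty=O(\delta_n)$. The definition of a chart finishes the proof. ∎

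**Claim 4.** *Let $\theta$ be an environment whose matrices have $d$ nonzero entries in total. There is a set $B\subseteq Z^\ell$ such that:*

*(a) $\sum_{w\in B}\sigma(w)P^\theta(w)\le4dn^{-3}$ for every policy $\sigma$;*

*(b) if $w\in Z^\ell\setminus B$, $P^\theta(w)>0$, and $\theta'$ is $\delta$-close to $\theta$ with $d\delta\sqrt\ell\ln n\le1$, then*
$$\|P^{\theta'}(\cdot\mid w)-P^\theta(\cdot\mid w)\|_\ell=O(\delta\sqrt\ell\ln n).$$

*Proof.* Run $\theta$ for $\ell$ steps under any policy. For a transition $e=(s,u,a,s')$ with $\theta_e>0$, let $N_e$ count its occurrences. Let $N_{su}$ count the uses of $u$ in state $s$. Then $N_e-\theta_eN_{su}$ is a sum of $\ell$ martingale differences bounded by $1$. Put
$$Y=\ell^{-1/2}\max_e|N_e-\theta_eN_{su}| .$$
The Azuma–Hoeffding bound gives $\mathbb E\exp Y\le4d$.

The conditional distribution of the hidden path given the observed word $w$ does not depend on the policy. Write $\mathbb E_w$ for expectation under it, and put $B=\{w:\mathbb E_w\exp Y>n^3\}$. Markov's inequality gives (a).

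For (b), let $f_e=\ln(\theta'_e/\theta_e)$, so that $|f_e|\le\delta\le1$. Summing over the transitions from a fixed pair $(s,u)$, we have $\sum\theta_e\exp f_e=1$. Hence
$$0\le-\sum\theta_ef_e=\sum\theta_e(\exp f_e-1-f_e)\le\delta^2 .\tag{9}$$
Let $\Lambda$ be the log likelihood ratio of $\theta'$ to $\theta$ for the complete path. It is the sum of $\sum_eN_ef_e$ and a term for the initial state, so
$$|\Lambda|\le\delta+\ell\delta^2+d\delta\sqrt\ell\,Y .$$
Since $d\delta\sqrt\ell\le1$, Jensen's inequality gives, for $w\notin B$,
$$\mathbb E_w\exp|\Lambda|\le\exp\bigl(\delta+\ell\delta^2+3d\delta\sqrt\ell\ln n\bigr)=1+O(\delta\sqrt\ell\ln n).$$

The conditional path distribution under $\theta'$ has density $\exp\Lambda/\mathbb E_w\exp\Lambda$ with respect to that under $\theta$. Their $L^1$ distance is at most $2\mathbb E_w|\exp\Lambda-1|=O(\delta\sqrt\ell\ln n)$. The same bound therefore holds for the two beliefs after $w$.

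Finally, start both environments from one belief and run any policy for $\ell$ steps. By (9), the Kullback–Leibler divergence between the path distributions is at most $\ell\delta^2$. Pinsker's inequality and the triangle inequality give (b). ∎

To finish, apply Claim 4 to each pair $(\Gamma,\theta^\circ)$ of Claim 3. Given $H_{n-\ell}=h$ and $S_{n-\ell}=s\in\Gamma$, the word $W_n$ has distribution
$$\pi(w\mid h)P_s(w)\le\pi(w\mid h)P^{\theta^\circ}(w)/\rho_\Gamma(s).$$
So it is likely that $W_n\notin B$ and $P^{\theta^\circ}(W_n)>0$ for all pairs whose class was entered.

Part (b) holds for all close $\theta'$ simultaneously, so it applies to the random $\tilde\theta$. Its hypothesis holds for large $n$, since $\delta_n\sqrt\ell\ln n\to0$. Hence it is likely that
$$\|\hat P_n-P_\Gamma(\cdot\mid W_n)\|_\ell=O(\delta_n\sqrt\ell\ln n).$$
Claim 1 with $t=n$ gives the bound of the theorem. The Borel–Cantelli lemma gives the almost sure statement. ∎

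#### Proof of Theorem 2

*The environments.* The state is a pair $(X,R)\in\{-1,1\}^2$, initially uniform. The four actions are as follows.

- Each of the actions $+$ and $-$ outputs $1$. With probability $1/2$ it sets $R$ to its own sign, and otherwise it changes nothing.
- The action *probe* outputs a sign with mean $X(\alpha-R)/4$, and then redraws $R$ uniformly.
- The action *tell* outputs $X$, and then redraws $(X,R)$ uniformly.

The output probabilities of a probe lie in $[1/4,3/4]$. So the set of possible histories does not depend on $\alpha$, and the conditional probabilities after a possible history are continuous in $\alpha$.

If $R$ is freshly drawn and the signs $v=v_1\cdots v_m$ are played, then $R$ has mean
$$x(v)=\sum_iv_i2^{-(m-i+1)}.$$
These numbers are dense in $[-1,1]$. Suppose that *tell* is played, followed by $N$ repetitions of the block ($v$, *probe*). Given the new $X$, the probe outputs $Y_1,\dots,Y_N$ are independent with mean $X(\alpha-x(v))/4$. A further *tell* therefore outputs $1$ with conditional probability
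$$\frac12+\frac12\tanh\Bigl(\operatorname{artanh}\Bigl(\frac{\alpha-x(v)}4\Bigr)\sum_jY_j\Bigr).\tag{10}$$

*The policy.* List the sign strings as $v^1,v^2,\dots$, each infinitely often, with $|v^i|\le i$. Choose integers $\tau_i$ such that
$$\ln\tau_i\ge i+1,\qquad\tau_{i+1}^{1-\beta}\ge3\tau_i,\qquad N_i:=\lfloor\tau_i^\beta/\ln^2\tau_i\rfloor\ge1 .$$
Stage $i$ of the schedule starts at step $\tau_i$. It consists of *tell*, then $N_i$ blocks ($v^i$, *probe*), then *tell*. Its length is at most $\tau_i^\beta/\ln\tau_i+2\le\tau_i$. Outside the stages the scheduled action is $+$.

Independently at each step $t$, a burst starts with probability $t^{-\beta}/2$. Its length is independent and geometric with mean $2$. A step covered by some burst gets a uniform random action, and every other step gets the scheduled action.

The actions are generated without reference to the environment, and their conditional distributions define a policy. It is $\beta$-exploring with $c_L=8^{-L}$. The probability that a burst touches stage $i$ tends to zero. The expected number of probes up to step $\tau_i$ is $O(\tau_i^{1-\beta})$.

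The sequence *tell*, *probe*, *tell* occurs infinitely often, and the product of its last two outputs has mean $\alpha/4$. Averaging over disjoint occurrences proves Remark 2.

*Two indistinguishable parameters.* Let $r_n$ be the threshold in the theorem. Fix $v$, put $x=x(v)$, and let $i\to\infty$ through the indices with $v^i=v$. Put
$$\delta=\min\{\tau_i^{(\beta-1)/2}/\ln\tau_i,\ N_i^{-1/2}\},\qquad\alpha_\pm=x\pm\delta .$$
Let $n+1$ be the last step of stage $i$. Then $\delta\sqrt{N_i}=(20+o(1))r_n$.

The distributions of $(H_n,u_{n+1})$ under $\alpha_+$ and $\alpha_-$ are at total variation distance $o(1)$. To see this, adjoin all actions and bursts to the data. Up to step $\tau_i$, only probes contribute to the Kullback–Leibler divergence of the complete paths, and each contributes $O(\delta^2)$. The total is $O(\delta^2\tau_i^{1-\beta})=o(1)$. If no burst touches the stage, the remaining outputs up to step $n$ have the same distribution under both parameters, because the new $X$ is uniform.

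Let $D$ be the event that stage $i$ is played as scheduled and $|\sum_jY_j|\ge\sqrt{N_i}/2$. Given the actions of the stage and the earlier history, the second condition has probability at least $0.6$ for large $i$, by the central limit theorem applied given $X$. On $D$, the two values of (10) differ by at least
$$\tanh(\delta\sqrt{N_i}/8)\ge\delta\sqrt{N_i}/9>2r_n .$$
So on $D$ we have $e_n>r_n$ for at least one of $\alpha_+$ and $\alpha_-$.

*Category.* Fix $m_0\ge2$ and put
$$\varphi(\alpha)=\Pr\nolimits_\alpha(e_m\le r_m\text{ for all }m\ge m_0).$$
For $m_1\ge m_0$, let $G_{m_1}(\alpha)$ be the set of possible histories of length $m_1+1$ on which $e_m\le r_m$ for $m_0\le m\le m_1$. By continuity, $G_{m_1}(\alpha')\subseteq G_{m_1}(\alpha)$ for all $\alpha'$ near $\alpha$. Thus $\Pr_\alpha(G_{m_1}(\alpha))$ is upper semicontinuous in $\alpha$, and so is its decreasing limit $\varphi$.

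Suppose that $\varphi$ has infimum $a>0$ on some nonempty open interval. Choose $\alpha_0$ in the interval and $m_1$ such that $G=G_{m_1}(\alpha_0)$ satisfies $\Pr_{\alpha_0}(G)<1.1a$. On a smaller open interval we then have $G_{m_1}(\alpha)\subseteq G$ and $\Pr_\alpha(G)<1.1a$. Choose $x=x(v)$ in the smaller interval, and take $\alpha_\pm$, $n$ and $D$ as above.

Let $A_\pm$ be the event that the history begins with a member of $G$ and that $e_n\le r_n$ for the parameter $\alpha_\pm$. Then
$$\mathbf 1_{A_+}+\mathbf 1_{A_-}\le2\cdot\mathbf 1_G-\mathbf 1_{G\cap D}.$$
Using the total variation bound,
$$2a\le\varphi(\alpha_+)+\varphi(\alpha_-)\le\Pr\nolimits_{\alpha_+}(A_+)+\Pr\nolimits_{\alpha_+}(A_-)+o(1)\le1.4\Pr\nolimits_{\alpha_+}(G)+o(1).$$
The right side is at most $1.54a+o(1)$, a contradiction.

Hence each set $\{\varphi<1/j\}$ is open and dense, and $\varphi=0$ outside a meager set. The union of these meager sets over $m_0$ is meager, and the conclusion holds outside it. ∎

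#### Proof of Theorem 3

(i) Use Theorem 1 with $\ell_n=\lceil\sqrt n\rceil$. After $H_n$, take a uniform action with probability $\varepsilon_n$. Otherwise take the first action of a deterministic policy that maximizes, under $\hat P_n$, the expected discounted reward of the next $\ell_n$ steps. The very first action is uniform.

For $|w|=L$ we have $\pi(w\mid h)\ge(\varepsilon_{|h|+L}/|U|)^L$. So this policy is $\tfrac14$-exploring, and Theorem 1 gives error $O(n^{-1/8}\ln^{3/2}n)$. Thus the event
$$B_n=\{\|\hat P_n-P(\cdot\mid H_n)\|_{\ell_n}>n^{-1/9}\}$$
has probability $O(n^{-3})$.

Let $V^*(h,u)$ be the optimal value when the first action is $u$, and put
$$d(h)=V^*(h)-\sum_u\pi(u\mid h)V^*(h,u).$$
Outside $B_n$, the true value of any continuation policy differs from its truncated value under $\hat P_n$ by at most $(n^{-1/9}+\gamma^{\ell_n})/(1-\gamma)$. The greedy action loses at most twice this amount. So for large $n$,
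$$d(H_n)\le\frac{\varepsilon_n+3n^{-1/9}+\mathbf 1_{B_n}}{1-\gamma}.$$

The Bellman equations give $g_n=d(H_n)+\gamma\,\mathbb E[g_{n+1}\mid H_n]$. Iterating,
$$g_n\le\frac{\varepsilon_n+3n^{-1/9}}{(1-\gamma)^2}+\frac1{1-\gamma}\sum_{i\ge0}\gamma^i\Pr(B_{n+i}\mid H_n).$$
The sum has expectation $O(n^{-3})$. By Markov's inequality and Borel–Cantelli, almost surely it is at most $1/n$ for all large $n$. Since $n^{-1/9}=o(\varepsilon_n)$, part (i) follows.

(ii) Choose an integer $b>1/c$ and put $\Delta=\gamma^b/4$. Consider the one-state environment in which action $0$ has mean reward $1/2$ and action $1$ has mean reward $1/2-\Delta$. In it, $g_n\ge\Delta\,\pi(1\mid H_n)$.

Suppose that the conclusion fails for this environment. Then for some $C$ the event
$$G=\{g_n\le Cn^{-c}\text{ for all }n\ge1\}$$
has positive probability. By successive conditioning, the probability that $G$ occurs and actions $n+1,\dots,n+b$ all equal $1$ is at most $(C/\Delta)^bn^{-cb}$. This is summable. So there is an $N$ such that the following event $D$ has positive probability: after step $N$, action $1$ is never played $b$ times in a row.

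Now modify the environment. It behaves as before until action $1$ has been played $b$ times in a row after step $N$, and from then on it always outputs $1$. This needs only finitely many states. The event $D$ has the same positive probability in the modified environment.

By Lévy's zero–one law, $\Pr(D\mid H_n)\to1$ almost surely on $D$. Hence, almost surely on $D$,
$$\limsup_nV^\pi(H_n)\le\frac{1/2}{1-\gamma}.$$
For $n\ge N$, always playing action $1$ shows that
$$V^*(H_n)\ge\frac{(1/2-\Delta)(1-\gamma^b)+\gamma^b}{1-\gamma}\ge\frac{1/2+\Delta}{1-\gamma}.$$
So $\pi$ is not strongly asymptotically optimal in the modified environment, a contradiction. ∎
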